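# Transfer Learning with Instance-Dependent Label Noise: When Label Shift Can Replace Clean Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Under generalized target shift, the class proportions change between domains, and only an unknown representation keeps its class-conditional distributions. Yu et al. learn this representation from noisy source labels, assuming class-conditional noise with an available transition matrix. We allow the noise to depend on the features in any way, provided the correct label remains the most frequent one in each class. In exchange, we assume that the class ratios between the domains are distinct. Our method minimizes an unweighted divergence between the two feature distributions and uses labels only to name the classes. Its error is controlled by the *confusability* $\eta$ of the source under the encoder family. If $\eta=0$, the minimizers are exactly the conditional invariant encoders, and the domain discriminator is the clean classifier. For any family of continuous encoders, $\eta=0$ is necessary for error-free transfer under approximate invariance, even with clean labels. For linear projections and every source distribution, our population error is within a constant factor of the best worst-case error attainable with clean labels. The factor depends only on the class priors and the margin of the correct label. We also prove a fast finite-sample rate with a matching lower bound, and give a polynomial-time algorithm for two classes and quadratic classifiers of small spectral norm.

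## 1 Introduction

In unsupervised transfer learning, we observe labeled points from a source distribution $P^S_{XY}$ and unlabeled points from a target distribution $P^T_{XY}$, and we want to predict the target labels. Under *target shift*, only $P_Y$ changes. Under *generalized target shift* [20, 10], $P_{X|Y}$ changes too, but some encoder $\tau^*$ in a given family satisfies $P^T_{\tau^*(X)|Y}=P^S_{\tau^*(X)|Y}$. The features $\tau^*(X)$ are called conditional invariant components.

Yu et al. [19] studied this problem with noisy source labels. They match the target features to a source distribution reweighted through the noisy labels. Their guarantee needs flip rates that do not depend on $X$, access to the matrix of these rates, and a linear independence condition on the learned encoder. They note that real annotators see $X$ before labeling it, and they leave the identification of the transferable components for further study.

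It is natural to expect that some model of the noise is indispensable. Correcting label shift seems to require labels, and an annotator who mislabels an entire subpopulation leaves no trace in the source data.

We show that label shift itself can supply the missing supervision. Conditional invariance says that, given $Y$, the domain of a point is independent of $\tau^*(X)$. This is the definition of class-conditional label noise, with the domain in the role of the noisy label. The difficulty is that $\tau^*$ is unknown, and the usual way to find it needs labels.

To break this circle, we minimize the divergence between the two feature distributions *without correcting the label shift*. An encoder that cannot confuse the classes cannot remove the part of the divergence caused by label shift. The best it can do is to remove everything else. The optimal domain discriminator is then a function of the clean label alone.

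We assume that the class ratios are distinct and that the correct label leads by a margin in each source class. The results are stated through a confusability $\eta$, which depends only on the source classes, the priors and the encoder family.

1. **Identification** (Theorem 1). For any family of continuous encoders, a minimizer is conditional invariant up to order $\sqrt\eta$, and its discriminator recovers the clean label up to error of order $\eta$.
2. **Comparison with clean labels** (Theorem 4, Corollary 2). If clean labels permit error-free transfer to all approximately invariant targets, our method is error-free on the exactly invariant ones. For linear projections, its error is always within a constant factor of the clean-label minimax error. Both statements concern populations.
3. **Convergence** (Theorem 2). For classes with a bounded growth function, the statistical error is of order complexity$/(N\Delta^2)$, where $\Delta$ measures the gaps between class ratios. This order cannot be improved.
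4. **Computation** (Theorem 3). For two classes, bounded data and quadratic classifiers of small spectral norm, a polynomial-time algorithm tolerates an arbitrary shift in $r$ unknown directions.

The first three results concern global optimizers. All bounds control the total error rather than the excess error, so they are informative when the classes overlap little.

## 2 Related Work

### 2.1 Classification with Label Noise

Class-conditional noise can be removed by correcting the loss [14, 15]. Guarantees for instance-dependent noise typically restrict the flip probability at each point [13]. We only restrict its average over each class, so whole regions may be mislabeled.

It is known that samples with different class proportions can substitute for labels. See du Plessis et al. [7] and Lu et al. [12] for two classes, and Roberts et al. [16] for several classes and domains. These works assume that $P_{X|Y}$ is the same in all samples, which is our setting with the identity encoder. Our contribution is to handle an unknown change of $P_{X|Y}$, which a discriminator on the raw features would mistake for the label.

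### 2.2 Generalized Target Shift Methods

Marginal alignment [2, 8] ignores label shift. Zhao et al. [21] showed that aligning the features more closely than the labels forces classification errors. Our identification argument can be read as a stability theorem for the equality case of that obstruction.

The methods in [10, 17, 19] avoid the obstruction by reweighting with source labels. Tachet des Combes et al. [17] deduce approximate conditional invariance from reweighted alignment together with small source *and target* errors. Wu et al. [18] use several labeled sources. Bhattacharjee et al. [4] study when unlabeled target data can select a feature map, given clean source labels. We know of no earlier guarantee for generalized target shift with unrestricted feature dependence in the noise.

Several tools come from elsewhere. Comparing two candidate shifts on the features untouched by either appears for coordinate subsets in [6]. Transport duality is used for adversarial risk in [3]. Testing with pairs of classifiers follows [2], and the midpoint argument for nonconvex classes is in the spirit of [1]. Spreading a classifier over many features to resist their corruption goes back at least to [9].

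## 3 The Effects of Label Noise

**Setting.** Let $\mathcal X\subseteq\mathbb R^d$ be closed, let $Y\in[c]=\{1,\dots,c\}$ with $c\ge2$, and let $\mathcal T$ be a family of continuous encoders $\tau:\mathcal X\to\mathbb R^{d'}$. Write $P_i^S,P_i^T$ for the class conditionals and $\pi_i,\alpha_i>0$ for the source and target priors.

An encoder $\tau$ is **$\varepsilon$-invariant** if, for every $i$, the law of $\tau(X)$ under $P_i^T$ has a density in $[(1+\varepsilon)^{-1},1+\varepsilon]$ with respect to its law under $P_i^S$. *Invariant* means $0$-invariant. The raw features need not overlap across domains.

Let $Z$ be a fair coin, and draw $(X,Y)$ from the source if $Z=0$ and from the target if $Z=1$. We denote this pooled law by $P$, and its $L^2$ norm by $\|\cdot\|$. The error of a classifier in either domain is at most twice its error under $P$.

**Instance-dependent noise.** Source points carry a noisy label $\hat Y$. We say that the noise has **margin** $\gamma>0$ if

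$$
P(Z=0,Y=i,\hat Y=i)\ \ge\ P(Z=0,Y=i,\hat Y=j)+\gamma\qquad\text{for all } j\ne i. \tag{1}
$$

For example, an adversary may relabel any fraction $\rho<1/2$ of each class. Then (1) holds with $\gamma=(1-2\rho)\min_i\pi_i/2$.

Such noise defeats reweighting even when $\tau^*$ is known. Suppose that $Y$ is a function of $\tau^*(X)$, and that two regions from different classes always receive the same noisy label. Weights based on $\hat Y$ treat these regions equally, whereas the target reweights them by their respective class ratios.

**Label shift.** Put

$$
s_i=P(Z=1\mid Y=i)=\frac{\alpha_i}{\alpha_i+\pi_i},\qquad
\Delta=\min_{i\ne j}|s_i-s_j|,\qquad \bar\Delta=\max_{i,j}|s_i-s_j|.
$$

Thus $\Delta>0$ exactly when the ratios $\alpha_i/\pi_i$ are distinct. For two classes, this only means that the prior has changed. An encoder $\tau^*$ is invariant exactly when

$$
\mathbb E[Z\mid \tau^*(X),Y]=s_Y. \tag{2}
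$$

On the invariant components, $Z$ is therefore a label with class-conditional noise, whatever the annotator has done.

## 4 Transfer Learning without a Noise Model

### 4.1 Identifying Conditional Invariant Components

Some restriction on $\mathcal T$ is needed, since a constant encoder is always invariant. We express it through classifiers that may abstain, that is, Borel maps $k:\mathbb R^{d'}\to[c]\cup\{\bot\}$. Abstention counts as an error.

A pair $(k,k')$ is **compatible** for $(\tau,\tau')$ if there is no $x\in\mathcal X$ at which $k(\tau(x))$ and $k'(\tau'(x))$ are two different classes. Let $\bar P$ be the source law with its priors changed to $(\pi_i+\alpha_i)/2$. The **confusability** is

$$
\eta=\sup_{\tau,\tau'\in\mathcal T}\ \inf_{(k,k')\text{ compatible}}\ \bar P\big(k(\tau(X))\ne Y\ \text{ or }\ k'(\tau'(X))\ne Y\big). \tag{3}
$$

It involves neither the noise nor the target class conditionals. Section 5 shows that it also limits learners with clean labels.

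**Nonlinear model.** Suppose that all fibers $\tau^{-1}(x')$ have diameter at most $a$, as they do for autoencoders with uniform reconstruction error $a/2$. If the source class supports are more than $2a$ apart, then $\eta=0$. Indeed, let $k=i$ on $\tau(\operatorname{supp}P_i^S)$, let it abstain elsewhere, and define $k'$ likewise. The triangle inequality gives compatibility. A class may consist of many clusters, some of them entirely mislabeled.

**Linear model.** Let $\mathcal X=\mathbb R^d$, and let $\mathcal T_r$ consist of the orthogonal projections $\Pi_V$ with $\operatorname{codim}V\le r$. As in the linear model of [19], the target may change arbitrarily in $r$ unknown directions. Define

$$
\eta_r=\sup_{\operatorname{codim}U\le2r}\ \inf_{h:\mathbb R^d\to[c]}\bar P\big(h(\Pi_UX)\ne Y\big). \tag{4}
$$

Taking $k=k'=h\circ\Pi_{V\cap V'}$ shows that $\eta\le\eta_r$.

For any encoder, let $g_\tau=P(Z=1\mid\tau(X))$ be the optimal domain discriminator. If $p$ and $q$ are the source and target densities of $\tau(X)$ with respect to a common measure, our objective is

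$$
\mathcal D(\tau)=\frac18\int\frac{(p-q)^2}{p+q}=\frac14-\|Z-g_\tau\|^2 .
$$

Minimizing $\mathcal D$ is domain-adversarial training with the square loss. It uses no labels and no importance weights.

**Theorem 1.** *Let $\tau^*\in\mathcal T$ be $\varepsilon$-invariant. Let $\hat\tau\in\mathcal T$ satisfy $\mathcal D(\hat\tau)\le\mathcal D(\tau^*)$, as every minimizer does. Put $\eta^{(\varepsilon)}=(1+\varepsilon)\eta+\varepsilon^2/16$.*

*(a) We have*

$$
\sum_i\frac{\alpha_i\pi_i}{\alpha_i+\pi_i}\,\mathrm{TV}\big(P^S_{\hat\tau(X)|Y=i},P^T_{\hat\tau(X)|Y=i}\big)\le\sqrt{\eta^{(\varepsilon)}},
\qquad
\|g_{\hat\tau}-s_Y\|^2\le4\eta^{(\varepsilon)} .
$$

*(b) If $\varepsilon=\eta=0$, the minimizers of $\mathcal D$ are exactly the invariant encoders in $\mathcal T$, and each of them satisfies $g_{\hat\tau}=s_Y$ almost surely.*

*(c) If $\mathcal T=\mathcal T_r$ and $\varepsilon=0$, then $\|g_{\hat\tau}-s_Y\|^2\le4\bar\Delta^2\eta_r$.*

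The proof is in Appendix A. This theorem does not require $\Delta>0$. In the linear model a minimizer exists, because $\mathcal T_r$ is compact and $f$-divergences are weakly lower semicontinuous.

The choice of divergence matters. The maximum mean discrepancy with a fixed Gaussian kernel can be made arbitrarily small by rescaling an encoder, which changes neither its fibers nor its invariance.

### 4.2 Naming the Classes

Round $g_{\hat\tau}$ to the nearest of $c$ levels, chosen to minimize the mean squared rounding error. Give each resulting cell the most frequent noisy label among its source points. Call this classifier $\hat f$. This is the only use of $\hat Y$.

**Corollary 1.** *In the setting of Theorem 1, assume $\Delta>0$ and (1). Put $e=64\eta^{(\varepsilon)}/\Delta^2$ in general, or $e=64(\bar\Delta/\Delta)^2\eta_r$ in case (c). If $e<\gamma$, then $P(\hat f\ne Y)\le e$. In all cases, $P^T(\hat f\ne Y)\le e/\gamma$.*

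Once $e<\gamma$, the bound is independent of the amount of noise. It also gives the target label distribution, since $|P^T(\hat f=i)-\alpha_i|\le2e$. For two classes in the linear model, $e=64\eta_r$ however small the label shift is.

### 4.3 Convergence Analysis

Take $N$ independent points from $P$. They can be obtained from $N$ points of each domain by tossing coins. Let $\hat P$ and $\|\cdot\|_N$ be their empirical law and norm. An adversary may choose the noisy labels after seeing the whole sample.

Let $\mathcal H$ be any class of classifiers on $\mathbb R^{d'}$, possibly with abstention. The estimator has three steps.

1. **Align.** Choose $\hat\tau\in\mathcal T$ to maximize
$$
\hat L(\tau)=\min_{h,h'\in\mathcal H}\ \min_F\ \big\|Z-F\big(h(\tau(X)),h'(\tau(X))\big)\big\|_N^2,
$$
where $F$ ranges over all real functions of the two predictions.
2. **Discriminate.** Choose $\hat h\in\mathcal H$ and $t\in[0,1]^c$ to minimize $\|Z-t_{\hat h(\hat\tau(X))}\|_N^2$, with the convention $t_\bot=1$.
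3. **Name.** Label each of the $c$ non-abstaining cells of $\hat h\circ\hat\tau$ by its most frequent noisy source label. Call the result $\hat f$.

Let $\Gamma(2N)$ be the largest number of distinct restrictions of $\{h\circ\tau:h\in\mathcal H,\tau\in\mathcal T\}$ to $2N$ points. We make the usual measurability assumptions on this class and put

$$
u_N=\frac{\log\Gamma(2N)+\log(2/\delta)}N,\qquad \Delta_\bot=\min\{\Delta,\ 1-\max_is_i\}.
$$

Let $\eta(\mathcal H)$ and $\eta_r(\mathcal H)$ denote (3) and (4) with the classifiers restricted to $\mathcal H$.

**Theorem 2.** *Suppose that $\mathcal T$ contains an invariant encoder and that $\Delta>0$. For a suitable constant $C$ depending only on $c$, define $e_N$ in either of the following ways.*

*(a) In general, $e_N=C\big(\eta(\mathcal H)+u_N\big)/\Delta_\bot^2$.*

*(b) If $\mathcal T=\mathcal T_r$, and $\mathcal H$ never abstains and is closed under precomposition with orthogonal projections, $e_N=C\big(\bar\Delta^2\eta_r(\mathcal H)+u_N\big)/\Delta^2$.*

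*With probability at least $1-\delta$, every choice of noisy labels that satisfies (1) under $\hat P$ with $\gamma>e_N$ gives $P(\hat f\ne Y)\le e_N$.*

The proof is in Appendix B. The encoder is learned from the same sample, whereas the convergence result of [19] holds it fixed. Neither $\mathcal T$ nor $\mathcal H$ needs to be convex.

### 4.4 A Polynomial-Time Model

The alignment step above is nonconvex. We now give a case in which convex programs suffice. Let $Y\in\{0,1\}$, and put

$$
\mathcal Q=\{x\mapsto x^\top Ax+b:\ A=A^\top,\ \|A\|_{\rm op}\le\theta,\ |b|\le\theta R^2\}.
$$

Let $\sigma(a)=1/(1+e^{-a})$ and $\ell(a,y)=\log(1+e^a)-ya$. The best clean logistic risk is $\ell^*=\min_{q\in\mathcal Q}\mathbb E_{\bar P}\,\ell(q(X),Y)$. Note that $\ell(\cdot,y)$ is convex for every real $y$.

1. Let $\hat V$ be spanned by the eigenvectors of $\mathbb E_{\hat P}XX^\top$ with eigenvalue at most $2$. Put $X'=\Pi_{\hat V}X$.
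2. For each $t=(t_0,t_1)\in\{0,1/N,\dots,1\}^2$ with $t_0\ne t_1$, find $q_t\in\mathcal Q$ minimizing $\mathbb E_{\hat P}\,\ell\big(q(X'),\frac{Z-t_0}{t_1-t_0}\big)$ to accuracy $1/N$. Put $g_t=t_0+(t_1-t_0)\sigma(q_t(X'))$.
3. Select the $g_t$ with smallest $\|Z-g_t\|_N$. Round it to the two levels that are optimal on the sample, and name the cells as before.

Step 2 applies the unbiased loss correction of [14] to the domain indicator.

**Theorem 3.** *Suppose that $\mathcal T_r$ contains an invariant encoder, that $\Delta>0$, that $\|X\|_2\le R$ in both domains, and that $\mathbb E_{P_i^S}XX^\top\preceq I$ for $i=0,1$. For $\zeta>0$, put*

$$
e=16\,\ell^*+\frac{256\,r\theta}{\Delta^2}+\zeta .
$$

*The algorithm runs in time polynomial in $N,d,R,\theta$. If $N\ge\operatorname{poly}(d,R,\theta,1/\Delta,1/\zeta,\log(1/\delta))$, then with probability at least $1-\delta$, every choice of noisy labels with empirical margin $\gamma>e$ gives $P(\hat f\ne Y)\le e$.*

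The proof is in Appendix C.

For example, let $d\ge4$ be even, and let the source be uniform on the sphere of radius $\sqrt{d/2}$. Let $Y=\mathbf 1\{\|\Pi_WX\|_2^2>d/4\}$ for an unknown subspace $W$ of dimension $d/2$. The source features alone reveal nothing about $W$. The variable $\|\Pi_WX\|_2^2$ has law $\frac d2\mathrm{Beta}(\frac d4,\frac d4)$, whose density is $O(d^{-1/2})$, so $\ell^*=O(1/(\theta\sqrt d))$. For $r\ge1$, optimizing $\theta$ gives $e=O(r^{1/2}d^{-1/4}/\Delta)+\zeta$. For fixed priors with $\Delta>0$ and $r=o(\sqrt d)$, the error can thus be made to vanish even if an adversary relabels 49% of each class.

## 5 Lower Bounds

Consider a possibly randomized learner that knows the *clean* source law, the family $\mathcal T$ and the exact target marginal $P^T_X$. For a set $\mathcal S$ of target laws, let $\mathfrak R(\mathcal S)$ be the smallest worst-case target error of such a learner over $\mathcal S$.

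Let $\mathcal S_\varepsilon$ be the set of targets for which $\mathcal T$ contains an $\varepsilon$-invariant encoder. Let $\mathcal S_0(\alpha)$ consist of the targets in $\mathcal S_0$ with prior $\alpha$.

**Theorem 4.**

*(a) For every source, every $\mathcal T$ and $0<\varepsilon\le1$, we have $\mathfrak R(\mathcal S_\varepsilon)\ge\varepsilon\eta/(8c^2)$.*

*(b) For every source and $\mathcal T=\mathcal T_r$, we have $\mathfrak R(\mathcal S_0(\alpha))\ge\eta_r\min_is_i$.*

*(c) Let $v\ge1$ be an integer, $0\le\Delta\le1/2$ and $0<\rho\le1/4$. There is a family of two-class problems with gap $\Delta$, the identity encoder, $|\mathcal H|=2^v$, $\eta(\mathcal H)=0$, and at most a fraction $\rho$ of each source class mislabeled, on which every learner using $N$ pooled points has worst-case expected target error at least*

$$
\frac18\min\Big\{\rho,\ \frac{v}{8N\Delta^2}\Big\}.
$$

The proof is in Appendix D. Part (c) shows that the statistical term of Theorem 2 has the right order. With $\Delta=0$, it shows that without label shift, instance-dependent noise can cause an error that no amount of data removes.

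Combining parts (a) and (b) with Corollary 1 eliminates the confusability.

**Corollary 2.** *Let the source be arbitrary. Suppose that $\mathcal T$ contains an invariant encoder, that $\Delta>0$, and that the noise has margin $\gamma$. The population classifier of Section 4.2 satisfies*

$$
P^T(\hat f\ne Y)\le\frac{512\,c^2}{\gamma\Delta^2}\ \inf_{0<\varepsilon\le1}\frac{\mathfrak R(\mathcal S_\varepsilon)}{\varepsilon}.
$$

*In particular, it makes no errors if $\mathfrak R(\mathcal S_\varepsilon)=0$ for some $\varepsilon>0$. In the linear model,*

$$
P^T(\hat f\ne Y)\le\frac{64}{\gamma\min_is_i}\Big(\frac{\bar\Delta}{\Delta}\Big)^2\,\mathfrak R(\mathcal S_0(\alpha)).
$$

## 6 Conclusion

When class ratios are distinct and the encoder family cannot confuse the classes, two unlabeled samples determine the invariant encoders and the clean partition into classes. Noisy labels are needed only to name the parts, so no transition matrix has to be estimated. The condition on the encoders is one that clean labels would also need in order to tolerate approximate invariance.

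Two questions remain. Our bounds do not give consistency for substantially overlapping classes, and our efficient algorithm covers only quadratic classifiers in the linear model.

## Appendix A. Proofs of Theorem 1 and Corollary 1

Write $L(g)=\|Z-g\|^2$ and $s_\bot=1$. The first lemma builds a discriminator on any encoder. The second turns an accurate discriminator into a classifier.

**Lemma A.1.** *Let $\tau^*$ be $\varepsilon$-invariant. Let $(k,k')$ be compatible for $(\tau^*,\tau)$, and let $\eta'$ be its failure probability in (3). Put $\phi=k'(\tau(X))$ and*

$$
B=\{Z=0,\ \phi\ne Y\}\cup\{Z=1,\ \phi\notin\{Y,\bot\}\}.
$$

*Then $P(B)\le(1+\varepsilon)\eta'$, and pointwise*

$$
(Z-s_\phi)^2+(s_\phi-s_Y)^2\le(Z-s_Y)^2+2\cdot\mathbf 1_B. \tag{A.1}
$$

**Proof.** By compatibility, $\phi\notin\{Y,\bot\}$ implies $k(\tau^*(X))\ne Y$. Hence

$$
P(B)\le\sum_i\frac{\pi_i}2P_i^S(\phi\ne i)+(1+\varepsilon)\sum_i\frac{\alpha_i}2P_i^S\big(k(\tau^*(X))\ne i\big)\le(1+\varepsilon)\eta'.
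$$

Outside $B$, either $\phi=Y$, or $\phi=\bot$ and $Z=1$. The product $(Z-s_\phi)(s_\phi-s_Y)$ vanishes in both cases. On $B$ it is at least $-1$. Expanding $(Z-s_Y)^2$ gives (A.1). ∎

**Lemma A.2.** *Let $M$ be $P$ or $\hat P$, and suppose that (1) holds under $M$. Let $\phi:\mathcal X\to[c]\cup\{\bot\}$, $t\in[0,1]^c$ and $t_\bot=1$. If*

$$
e=4\,\mathbb E_M(t_\phi-s_Y)^2/\Delta_\bot^2<\gamma,
$$

*then naming the cells of $\phi$ under $M$ gives $M(\hat f\ne Y)\le e$. If $\phi$ never abstains, $\Delta_\bot$ may be replaced by $\Delta$.*

**Proof.** For $a\in[c]$, let $\kappa(a)$ be an index $i$ minimizing $|t_a-s_i|$, and put $\kappa(\bot)=\bot$. If $\kappa(\phi)$ is a wrong class, then $|t_\phi-s_Y|\ge\Delta/2$. If $\phi=\bot$, then $|t_\phi-s_Y|\ge\Delta_\bot$. So $M(\kappa(\phi)\ne Y)\le e$.

By (1), every class has mass at least $\gamma>e$. Therefore $\kappa$ maps $[c]$ onto $[c]$, and is a bijection. The events $\{\kappa(\phi)=i\}$ and $\{Y=i\}$ differ by mass at most $e$. In the former, label $i$ thus leads every other noisy label by at least $\gamma-e>0$. It follows that $\hat f=\kappa\circ\phi$. ∎

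**Proof of Theorem 1.** Let $G^*=P(Z=1\mid\tau^*(X),Y)$. Its log-odds differ from those of $s_Y$ by at most $\log(1+\varepsilon)$, so $|G^*-s_Y|\le\varepsilon/4$. Conditional expectations are orthogonal projections, and therefore

$$
L(g_{\hat\tau})\ge L(g_{\tau^*})\ge L(G^*)=L(s_Y)-\|G^*-s_Y\|^2\ge L(s_Y)-\varepsilon^2/16. \tag{A.2}
$$

*(a)* Apply Lemma A.1 with $\tau=\hat\tau$. Since $s_\phi$ is a function of $\hat\tau(X)$, we have $L(s_\phi)=L(g_{\hat\tau})+\|g_{\hat\tau}-s_\phi\|^2$. With (A.1) and (A.2), this gives

$$
\|g_{\hat\tau}-s_\phi\|^2+\|s_\phi-s_Y\|^2\le2P(B)+\varepsilon^2/16 .
$$

Thus $\|g_{\hat\tau}-s_Y\|^2\le4P(B)+\varepsilon^2/8$. Taking the infimum over compatible pairs proves the second bound.

For the first bound, let $G(x',i)\in[0,1]$ be a version of $P(Z=1\mid\hat\tau(X)=x',Y=i)$, and put $G(x',\bot)=1$. Write $G_Y=G(\hat\tau(X),Y)$ and $G_\phi=G(\hat\tau(X),\phi)$. Outside $B$, either $G_\phi=G_Y$ or $G_\phi=Z$. Since $G_\phi$ is a function of $\hat\tau(X)$,

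$$
L(g_{\hat\tau})\le L(G_\phi)\le L(G_Y)+P(B)=L(s_Y)-\|G_Y-s_Y\|^2+P(B).
$$

By (A.2), and after taking the infimum, $\|G_Y-s_Y\|^2\le\eta^{(\varepsilon)}$. Let $p_i,q_i$ be the source and target densities of $\hat\tau(X)$ in class $i$. Then

$$
\big(G(\cdot,i)-s_i\big)\frac{\pi_ip_i+\alpha_iq_i}2=\frac{\alpha_i\pi_i}{\alpha_i+\pi_i}\cdot\frac{q_i-p_i}2 .
$$

The weighted sum of total variation distances therefore equals $\mathbb E|G_Y-s_Y|$, which is at most $\sqrt{\eta^{(\varepsilon)}}$.

*(b)* Lemma A.1 gives $L(g_\tau)\le L(s_Y)$ for every $\tau\in\mathcal T$. By (A.2), every invariant encoder attains this value and so minimizes $\mathcal D$. The remaining claims follow from (a).

*(c)* Let $\tau^*$ and $\hat\tau$ project onto $V^*$ and $\hat V$. Put $U=V^*\cap\hat V$, which has codimension at most $2r$, and put $g_U=P(Z=1\mid\Pi_UX)$. By (2), $g_{\tau^*}$ and $g_U$ are the conditional expectations of $s_Y$ given $\Pi_{V^*}X$ and $\Pi_UX$. Hence

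$$
\|g_{\hat\tau}-g_U\|^2=L(g_U)-L(g_{\hat\tau})\le L(g_U)-L(g_{\tau^*})=\|g_{\tau^*}-g_U\|^2\le\|s_Y-g_U\|^2 .
$$

The pair $(\Pi_UX,Y)$ has the same law under $P$ and $\bar P$. So

$$
\|s_Y-g_U\|^2\le\inf_h\|s_Y-s_{h(\Pi_UX)}\|^2\le\bar\Delta^2\eta_r .
$$

The triangle inequality completes the proof. ∎

**Proof of Corollary 1.** Let $t_\phi$ be the rounded discriminator. The levels $s_1,\dots,s_c$ are one possible choice, so $\|t_\phi-g_{\hat\tau}\|\le\|s_Y-g_{\hat\tau}\|$. Therefore

$$
\|t_\phi-s_Y\|\le2\|g_{\hat\tau}-s_Y\|. \tag{A.3}
$$

Theorem 1 and Lemma A.2 give the first claim. If $e<\gamma$, the target error is at most $2e\le e/\gamma$, because $\gamma\le1/2$. Otherwise $e/\gamma\ge1$. ∎

## Appendix B. Proof of Theorem 2

We use the relative deviation inequalities of Vapnik and Chervonenkis in the following form.

**Theorem B.1** ([5, Theorem 5.1]). *Let $\mathcal A$ be a class of events with growth function $S$, and put $u=4(\log S(2N)+\log(8/\delta))/N$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies $|\hat P(A)-P(A)|\le\sqrt{u\max\{P(A),\hat P(A)\}}$. In particular,*

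$$
\Big|\sqrt{\hat P(A)}-\sqrt{P(A)}\Big|\le\sqrt u. \tag{B.1}
$$

Take $\mathcal A$ to consist of all events determined by $(\phi(X),\phi'(X),Y,Z)$, where $\phi,\phi'$ are of the form $h\circ\tau$. Put $J=c(c+1)^2$. Then $S(2N)\le4^J\Gamma(2N)^2$, so $u$ and $z=2Ju$ are at most $u_N$ times a constant depending on $c$.

We work on the event (B.1), which does not involve the noisy labels. On it, $\hat P(A)\le2P(A)+2u$ and $P(A)\le2\hat P(A)+2u$. Let $\tau^*$ be invariant, and write $\xi=Z-s_Y$ and $L_N(g)=\|Z-g\|_N^2$.

**Lemma B.1.** *Let $h,h'\in\mathcal H$, and let $f$ be any real function of $(h(\tau^*(X)),h'(\tau^*(X)),Y)$. Then $|\mathbb E_{\hat P}\,\xi f|\le\sqrt z\,\|f\|_N$.*

**Proof.** Let $A$ be one of the at most $J$ cells of this triple, with $Y=i$ on $A$. Put

$$
a=\sqrt{(1-s_i)\hat P(A,Z=1)},\qquad b=\sqrt{s_i\hat P(A,Z=0)} .
$$

Then $\mathbb E_{\hat P}\,\xi\mathbf 1_A=a^2-b^2$. By (2), the population versions of $a$ and $b$ are equal. So (B.1) gives $|a-b|\le(\sqrt{1-s_i}+\sqrt{s_i})\sqrt u\le\sqrt{2u}$.

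By Cauchy–Schwarz, $a+b\le\sqrt{\hat P(A)}$. Hence $|\mathbb E_{\hat P}\,\xi\mathbf 1_A|\le\sqrt{2u\hat P(A)}$. Summing over the cells and applying Cauchy–Schwarz again proves the lemma. ∎

**Proof of Theorem 2.** Every discriminator in the definition of $\hat L(\tau^*)$ equals $s_Y+f$ for some $f$ as in Lemma B.1. Its loss is at least $L_N(s_Y)+\|f\|_N^2-2\sqrt z\|f\|_N$. Therefore

$$
\hat L(\hat\tau)\ge\hat L(\tau^*)\ge L_N(s_Y)-z .
$$

Let $\hat g$ be the discriminator from Step 2, and let $\phi=h\circ\hat\tau$ for any $h\in\mathcal H$. Then $L_N(\hat g)\le L_N(s_\phi)$. The midpoint $(\hat g+s_\phi)/2$ is allowed in the definition of $\hat L(\hat\tau)$, and its loss is

$$
\tfrac12L_N(\hat g)+\tfrac12L_N(s_\phi)-\tfrac14\|\hat g-s_\phi\|_N^2 .
$$

It follows that

$$
\tfrac14\|\hat g-s_\phi\|_N^2\le L_N(s_\phi)-L_N(s_Y)+z. \tag{B.2}
$$

*(a)* Take $\phi$ and $B$ from Lemma A.1, for a compatible pair in $\mathcal H$. Averaging (A.1) over the sample and using (B.2) gives

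$$
\tfrac14\|\hat g-s_\phi\|_N^2+\|s_\phi-s_Y\|_N^2\le2\hat P(B)+z .
$$

Note that $B\in\mathcal A$ and that $(x+y)^2\le5(x^2/4+y^2)$. Taking the infimum over compatible pairs gives

$$
\|\hat g-s_Y\|_N^2\le5\big(4\eta(\mathcal H)+4u+z\big).
$$

*(b)* Let $U=V^*\cap\hat V$ and $\phi=h\circ\Pi_U$ with $h\in\mathcal H$. Then $\phi\in\mathcal H$ and $\phi=\phi\circ\hat\tau=\phi\circ\tau^*$. Put $a=\|s_\phi-s_Y\|_N$.

Lemma B.1 gives $L_N(s_\phi)-L_N(s_Y)\le a^2+2a\sqrt z$. By (B.2), $\|\hat g-s_\phi\|_N\le2(a+\sqrt z)$, so $\|\hat g-s_Y\|_N^2\le(3a+2\sqrt z)^2\le13(a^2+z)$.

Moreover, $a^2\le\bar\Delta^2\hat P(\phi\ne Y)$ and $P(\phi\ne Y)=\bar P(\phi\ne Y)$. Taking the infimum over $h$ gives

$$
\|\hat g-s_Y\|_N^2\le13\big(2\bar\Delta^2\eta_r(\mathcal H)+2u+z\big).
$$

In both cases, Lemma A.2 with $M=\hat P$ bounds $\hat P(\hat f\ne Y)$. The event $\{\hat f\ne Y\}$ belongs to $\mathcal A$, so $P(\hat f\ne Y)\le2\hat P(\hat f\ne Y)+2u$. A sufficiently large $C$ completes the proof. ∎

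## Appendix C. Proof of Theorem 3

**Lemma C.1.** *Let $\mathbb E\,xx^\top\preceq aI$, and let $F$ be an orthogonal projection of rank at most $k$. Then $\mathbb E|q(x)-q(x-Fx)|\le2ak\theta$ for every $q\in\mathcal Q$.*

**Proof.** The difference equals $\langle Fx,\ FA(2I-F)x\rangle$. The expected squared norms of the two factors are at most $ak$ and $4ak\theta^2$. Apply Cauchy–Schwarz. ∎

**Proof of Theorem 3.** Write $o$ for any quantity bounded by $\operatorname{poly}(d,R,\theta,1/\Delta,\log(1/\delta))\sqrt{\log N/N}$. Put $\xi=Z-s_Y$ and

$$
\tilde Y=\frac{Z-s_0}{s_1-s_0}=Y+\frac{\xi}{s_1-s_0}.
$$

Consider the functions $\ell(q(X),\tilde Y)$, $(Z-g)^2$ and $(g-s_Y)^2$, where $q\in\mathcal Q$ and $g=t_0+(t_1-t_0)\sigma(q(X))$ with $t\in[0,1]^2$. They are bounded and Lipschitz in $O(d^2)$ bounded parameters, with polynomial constants. By Hoeffding's inequality and a net, with probability at least $1-\delta/2$ their empirical means are all within $o$ of their expectations, and the empirical second moment matrix is within $1$ of the true one in operator norm.

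The class $\mathcal Q$ is closed under precomposition with projections, so these bounds cover the data-dependent $\hat V$. Expectations below are over a fresh point.

*Step 1.* By invariance, the pooled second moment is at most $1$ in every unit direction of $V^*$. Its empirical version is then at most $2$ there. Thus $\hat V^\perp\cap V^*=\{0\}$, and $\operatorname{codim}\hat V\le r$. Also $\mathbb EX'X'^\top\preceq3I$.

Put $U=\hat V\cap V^*$. The projection $\Pi_{\hat V}-\Pi_U$ has rank at most $r$, so Lemma C.1 gives $\mathbb E|q(X')-q(\Pi_UX)|\le6r\theta$. By (2), $\xi$ is orthogonal to every function of $(\Pi_UX,Y)$. Since $|\xi|\le1$ and $\sigma$ is $\frac14$-Lipschitz,

$$
|\mathbb E\,\xi q(X')|\le6r\theta,\qquad|\mathbb E\,\xi\sigma(q(X'))|\le\tfrac32r\theta\qquad\text{for all } q\in\mathcal Q. \tag{C.1}
$$

*Step 2.* Let $t$ be the grid point nearest to $(s_0,s_1)$. Its pseudo-label $(Z-t_0)/(t_1-t_0)$ is within $o$ of $\tilde Y$. Let $q^*$ attain $\ell^*$. Comparing $q_t$ with $q^*\circ\Pi_U$ gives

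$$
\mathbb E\,\ell(q_t(X'),\tilde Y)\le\mathbb E\,\ell(q^*(\Pi_UX),\tilde Y)+o=\mathbb E_{\bar P}\,\ell(q^*(\Pi_UX),Y)+o\le\ell^*+4r\theta+o .
$$

The last step is Lemma C.1 under $\bar P$ with $k=2r$, together with the fact that $\ell(\cdot,Y)$ is $1$-Lipschitz.

By (C.1), replacing $\tilde Y$ with $Y$ on the left costs at most $6r\theta/\Delta$. Since $(\sigma(a)-y)^2\le\ell(a,y)$ for $y\in\{0,1\}$, we obtain

$$
\|g_t-s_Y\|^2\le\Delta^2\ell^*+10r\theta+o .
$$

*Step 3.* For every candidate $g$, (C.1) gives

$$
\big|L(g)-L(s_Y)-\|g-s_Y\|^2\big|=2|\mathbb E\,\xi g|\le3r\theta .
$$

The selected candidate therefore satisfies $\|g-s_Y\|_N^2\le\Delta^2\ell^*+16r\theta+o$. The empirical version of (A.3) and Lemma A.2 give

$$
\hat P(\hat f\ne Y)\le16\ell^*+256r\theta/\Delta^2+o .
$$

The lemma applies because, for $N$ as in the theorem, the right side is at most $e<\gamma$.

Finally, $\hat f$ is a quadratic threshold function. These have VC dimension $O(d^2)$, so with probability at least $1-\delta/2$ their true and empirical errors differ by $o$ uniformly. Taking $N$ large enough that the $o$ terms sum to at most $\zeta$ proves the bound.

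There are at most $(N+1)^2$ convex programs. Each has polynomially bounded diameter and Lipschitz constant, so projected gradient descent solves it in polynomial time. The optimal two-level rounding is found by sorting. ∎

## Appendix D. Proof of Theorem 4

We need the following duality.

**Theorem D.1** (Kellerer [11]). *Let $\mu,\nu$ be Borel probability measures on Polish spaces, and let $K$ be a Borel subset of their product. The supremum of $\lambda(K)$ over all couplings $\lambda$ of $\mu$ and $\nu$ equals the infimum of $\mu(A)+\nu(B)$ over Borel sets $A,B$ such that every $(a,b)\in K$ has $a\in A$ or $b\in B$.*

**Proof of (a).** Fix $\tau,\tau'\in\mathcal T$, and let $\eta(\tau,\tau')$ be the infimum in (3). The set $K=\{(\tau(x),\tau'(x)):x\in\mathcal X\}$ is $\sigma$-compact. Let $\mu_i$ and $\nu_i$ be the laws of $\tau(X)$ and $\tau'(X)$ under $P_i^S$. Let $m$ be the supremum of $\lambda(K)$ over all $i\ne j$ and all couplings $\lambda$ of $\mu_i$ and $\nu_j$.

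We first show that $\eta(\tau,\tau')\le2cm$. Fix $m_+>m$. For each $i\ne j$, Theorem D.1 gives sets $A_{ij},B_{ij}$ covering $K$ in the stated sense, with $\mu_i(A_{ij})+\nu_j(B_{ij})\le m_+$. Put

$$
G_i=\bigcap_{j\ne i}A_{ij}^{\,\mathsf c},\qquad G'_j=\bigcap_{i\ne j}B_{ij}^{\,\mathsf c}.
$$

If $\tau(x)\in G_i$ and $\tau'(x)\in G_j'$, then $i=j$. Let $k$ output $i$ at points lying in $G_i$ and in no other $G_j$, and let it abstain elsewhere. Define $k'$ in the same way. This pair is compatible.

If $\tau(x)\in G_i$ and $\tau'(x)\in G_i'$, the same implication excludes all other indices, so both classifiers output $i$. Under $P_i^S$, this fails with probability at most $2(c-1)m_+$. Letting $m_+\downarrow m$ proves the claim.

Now take $i\ne j$ and a coupling of $\mu_i,\nu_j$ that gives $K$ mass $m'$. The map $x\mapsto(\tau(x),\tau'(x))$ has a Borel right inverse on $K$: among the preimages of minimal norm, take the lexicographically smallest. Pushing the restricted coupling through this inverse gives a measure $\chi$ on $\mathcal X$ of mass $m'$. Its image under $\tau$ is at most $\mu_i$, and its image under $\tau'$ is at most $\nu_j$.

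Consider the target marginal

$$
\frac{\sum_lP_l^S+\varepsilon\chi}{c+\varepsilon m'},
$$

in which the component $P^S_l$ has label $l$. If $\chi$ has label $i$, class $i$ has conditional law $(P_i^S+\varepsilon\chi)/(1+\varepsilon m')$, and $\tau$ is $\varepsilon$-invariant. If $\chi$ has label $j$, then $\tau'$ is $\varepsilon$-invariant.

The learner cannot distinguish these two targets. Its error on one of them is at least

$$
\frac{\varepsilon m'}{2(c+\varepsilon m')}\ge\frac{\varepsilon m'}{4c}.
$$

Let $m'\to m$, use $m\ge\eta(\tau,\tau')/(2c)$, and take the supremum over $\tau,\tau'$. ∎

**Proof of (b).** Fix $U$ of codimension at most $2r$. Split $U^\perp$ into orthogonal subspaces $W,W'$ of dimension at most $r$. Let $P_\alpha$ be the source law with priors $\alpha$.

Draw $(X,Y)$ and $(X',Y')$ from $P_\alpha$ so that $\Pi_UX=\Pi_UX'$ and the two pairs are conditionally independent given this common value. Put

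$$
\tilde X=\Pi_UX+\Pi_WX+\Pi_{W'}X' .
$$

The projection onto $U\oplus W$ is invariant for the target $(\tilde X,Y)$. The projection onto $U\oplus W'$ is invariant for the target $(\tilde X,Y')$. Both targets lie in $\mathcal S_0(\alpha)$ and have the same feature marginal.

Write $p_i=P_\alpha(Y=i\mid\Pi_UX)$. The learner's error on one of the two targets is at least

$$
\tfrac12\Pr(Y\ne Y')=\tfrac12\mathbb E\Big[1-\sum_ip_i^2\Big]\ge\tfrac12\mathbb E\big[1-\max_ip_i\big]=\tfrac12\inf_hP_\alpha\big(h(\Pi_UX)\ne Y\big).
$$

Since $\alpha_i=s_i(\alpha_i+\pi_i)$, we have $P_\alpha\ge2(\min_is_i)\bar P$ as measures. Taking the supremum over $U$ proves the claim. ∎

**Proof of (c).** Put $p=\min\{\rho,v/(8N\Delta^2)\}$, with $p=\rho$ if $\Delta=0$. Let the pooled law of $X$ have two heavy points of mass $(1-p)/2$, labeled $0$ and $1$, and $v$ pairs of light points, each point having mass $p/(2v)$. A vector $\omega\in\{0,1\}^v$ chooses which point of each pair has label $1$. The other has label $0$. Let $\mathcal H$ consist of these $2^v$ labelings.

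Given $X$, draw $Z$ with mean $(1+\Delta)/2$ if $Y=1$ and mean $(1-\Delta)/2$ if $Y=0$. Then $Z$ is fair, the identity encoder is invariant, the gap is $\Delta$, and $\eta(\mathcal H)=0$.

Let the noisy label be correct on heavy points and equal to $0$ on light points. It does not depend on $\omega$, and it is wrong on at most a fraction $p\le\rho$ of each class.

Changing one coordinate of $\omega$ changes the law of the sample by Kullback–Leibler divergence

$$
\frac{Np}v\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{4Np\Delta^2}v\le\frac12 .
$$

By Pinsker's inequality, the total variation distance is at most $1/2$. For uniformly random $\omega$, each light point is therefore misclassified with probability at least $1/4$. Each of the $2v$ light points has target mass at least $p/(4v)$. The expected target error is thus at least $p/8$. ∎
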